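# A Short Convergence Proof for Distributed Quadratic Programming with Varying Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

DistributedQP (Saravanos et al., 2024) solves network-structured quadratic programs with penalties that vary across nodes and iterations, and with varying over-relaxation $\alpha^k$. We give a short, self-contained proof of its convergence. The proof expands one squared norm, whose cross term is nonnegative and independent of the penalties. It uses no conjugate functions, resolvents or convergence theorems for operator splitting.

The published statement needs a correction: for arbitrary $\alpha^k\in[1,2)$, the global iterate can diverge even with constant penalties. For penalties with summable relative changes, including eventually constant ones, we prove that it converges under the sharp condition $\sum_k(2-\alpha^k)=\infty$. With positive definite costs, the local iterates converge without this condition.

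## 1 Introduction

Large quadratic programs (QPs) in control, learning and network optimization often consist of small problems coupled through shared variables. The DistributedQP method of Saravanos et al. (2024) exploits this structure by merging the OSQP solver (Stellato et al., 2020) with the consensus form of the Alternating Direction Method of Multipliers (ADMM; Boyd et al., 2011). Its parameters are meant to be learned, so they differ between nodes and between iterations. Theorem 1 of that paper asserts that the method nevertheless converges to the optimum.

The published proof passes through four lemmas and eight auxiliary relations. The closest later analysis (Lin et al., 2026) is shorter, but it relies on monotone operator theory and restricts how the relaxation may vary. We show that a direct calculation suffices.

**Contributions.**

- We prove convergence from **one descent inequality**, which treats over-relaxation, local penalties and penalty changes together. The only optimization result we import is the Karush–Kuhn–Tucker (KKT) theorem for convex QPs.
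- We show by one-variable examples that the original statement needs a condition on the relaxation, and that penalty changes which merely tend to zero are insufficient. Our hypotheses are weaker than those the original argument actually uses.
- The same proof gives convergence of the multipliers and allows positive semidefinite costs.

## 2 Related Work

**ADMM with varying parameters.** Relaxed ADMM with a fixed penalty was analyzed by Eckstein and Bertsekas (1992), and summable penalty changes by He et al. (2000). Xu et al. (2017b) allow node-specific penalties without relaxation. Xu et al. (2017a) vary a scalar penalty and the relaxation, under assumptions that force $\alpha^k\to1$.

The closest result is that of Lin et al. (2026), who treat general convex objectives with diagonal penalty and relaxation matrices. They obtain convergence of residuals and objective values when both matrices have summable changes and the relaxation stays away from $0$ and $2$. For scalar relaxation, their Lyapunov function is ours divided by $\alpha^k$. Section 4 compares the proofs.

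**Douglas–Rachford splitting.** Varying stepsizes or metrics are studied by Lorenz and Tran-Dinh (2019), Lorenz et al. (2023) and Atenas et al. (2025). For fixed stepsizes, the condition $\sum_k\alpha^k(2-\alpha^k)=\infty$ is classical (Combettes, 2004), and Santamaria (2026) proves it necessary for a broader class of problems. Part (b) of our theorem parallels the convergence of Peaceman–Rachford splitting under strong monotonicity (Lions and Mercier, 1979).

**Origin of the ingredients.** Our Lyapunov function is the usual Douglas–Rachford distance. He et al. (2003) use a distance of this type with a varying scalar parameter for variational inequalities. Our concluding subsequence argument is the standard one for quasi-Fejér sequences (Combettes and Vũ, 2013). We claim neither device as new. Our contribution is the direct proof assembled from them, together with the corrected statement.

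## 3 Distributed Quadratic Programming

### 3.1 Problem Formulation

Each node $i=1,\dots,N$ holds a vector $x_i$, whose $j$-th entry is a copy of entry $\mathcal G(i,j)$ of a global vector $w$. We write this as $x_i=G_iw$ and consider

$$
\min\ \sum_{i=1}^N \tfrac12x_i^\top Q_ix_i+q_i^\top x_i
\quad\text{s.t.}\quad A_ix_i\le b_i,\quad x_i=G_iw,\quad i=1,\dots,N. \tag{1}
$$

Vectors without a node index are stacked over the nodes. Let $Q=\operatorname{bdiag}(Q_i)$, $A=\operatorname{bdiag}(A_i)$ and $G=[G_1;\dots;G_N]$.

As in the original setting, (1) has a solution and every global entry has at least one copy, so $G$ has full column rank. We require only $Q_i\succeq0$. Saravanos et al. take $Q_i\succ0$, in which case the solution $w^*$ is unique.

### 3.2 The DistributedQP Algorithm

Iteration $k\ge0$ uses penalties $\rho_i^k,\mu_i^k>0$ and a relaxation parameter $\alpha^k$.

**1. Local solves.** Each node computes

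$$
\begin{bmatrix}Q_i+\mu_i^kI&A_i^\top\\ A_i&-I/\rho_i^k\end{bmatrix}
\begin{bmatrix}x_i^{k+1}\\ \nu_i^{k+1}\end{bmatrix}
=\begin{bmatrix}-q_i+\mu_i^kG_iw^k-y_i^k\\ s_i^k-\lambda_i^k/\rho_i^k\end{bmatrix},
\qquad
z_i^{k+1}=s_i^k+\frac{\nu_i^{k+1}-\lambda_i^k}{\rho_i^k}. \tag{2}
$$

**2. Projection and averaging.** Put $\hat x_i=\alpha^kx_i^{k+1}+(1-\alpha^k)G_iw^k$ and $\hat z_i=\alpha^kz_i^{k+1}+(1-\alpha^k)s_i^k$. With the minimum taken entrywise, set

$$
s_i^{k+1}=\min\{\hat z_i+\lambda_i^k/\rho_i^k,\ b_i\},\qquad
w_l^{k+1}=\frac{\sum_{\mathcal G(i,j)=l}[\mu_i^k\hat x_i+y_i^k]_j}{\sum_{\mathcal G(i,j)=l}\mu_i^k}. \tag{3}
$$

**3. Multiplier updates.** Each node sets

$$
\lambda_i^{k+1}=\lambda_i^k+\rho_i^k(\hat z_i-s_i^{k+1}),\qquad
y_i^{k+1}=y_i^k+\mu_i^k(\hat x_i-G_iw^{k+1}). \tag{4}
$$

This is the algorithm derived and analyzed in the appendices of Saravanos et al. Their displayed summary differs in two places. It prints $z_i$ on the right of the linear system, where their subproblem gives $s_i^k$. It also omits $y^k$ from the average, which changes nothing for $k\ge1$, nor for $k=0$ when $y^0=0$.

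### 3.3 Convergence Guarantees

Define the relative penalty change $\eta^k\ge0$ by

$$
1+\eta^k=\max_i\max\left\{\frac{\rho_i^{k+1}}{\rho_i^k},\frac{\rho_i^k}{\rho_i^{k+1}},\frac{\mu_i^{k+1}}{\mu_i^k},\frac{\mu_i^k}{\mu_i^{k+1}}\right\}.
$$

**Assumption 1.** $\sum_k\eta^k<\infty$.

The original assumption asks that consecutive penalties be equal as $k\to\infty$. Read as equality for all large $k$, it is a special case of Assumption 1. The original proof uses it precisely through $\sum_k\eta^k<\infty$. Read merely as $\eta^k\to0$, it is insufficient, by Proposition 1(ii) below.

**Theorem 1 (Convergence of DistributedQP).** *Let Assumption 1 hold and let $\alpha^k\in[1,2]$. From any initialization:*

*(a) If $\sum_k(2-\alpha^k)=\infty$, then $w^k$ converges to an optimal solution of (1), and $(y^k,\lambda^k)$ converges to corresponding multipliers.*

*(b) If all $Q_i\succ0$, then $x_i^k\to G_iw^*$ for every $i$, with no further condition on $\alpha^k$.*

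The parameters may depend on the iterates, as they do under feedback policies. The sum condition in (a) holds whenever $\alpha^k$ does not tend to $2$, and also for schedules such as $\alpha^k=2-1/(k+1)$.

The original statement omits this condition. Its proof discards the weights $(2-\alpha^k)/\alpha^k$ from a convergent series, a step that tacitly uses the stronger condition $\sup_k\alpha^k<2$. The next result shows that no proof can do without a condition of this kind.

**Proposition 1 (Sharpness).** *The following occur for problems with one node, one variable and $Q\succ0$.*

*(i) For every sequence $\alpha^k\in(1,2)$ with $\sum_k(2-\alpha^k)<\infty$, there is a run with constant penalties in which $w^k$ diverges. For suitable $\alpha^k\in[1,2)$, this also happens from the zero initialization.*

*(ii) There is a run with $\alpha^k=1$ in which $\eta^k\to0$ and consecutive penalty differences tend to zero, but $w^k\not\to w^*$.*

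Theorem 1 is proved in Appendix A and Proposition 1 in Appendix B.

## 4 Discussion

**Where does the simplification come from?** Let $a$ and $d$ be the primal and dual errors, and let $D$ be the diagonal matrix of penalties. Saravanos et al. track $\|a\|_D^2+\|d\|_{D^{-1}}^2$, for which over-relaxation produces mixed terms between consecutive iterates. They remove these using their relation (R4), which states that $\lambda_i^k$ is orthogonal to all differences of points in $\{s_i\le b_i\}$. That set has nonempty interior, so the relation holds only when $\lambda_i^k=0$.

We track $\|a+D^{-1}d\|_D^2$ instead. An iteration adds a multiple of one residual to the vector inside this norm, so those mixed terms never appear.

Lin et al. (2026) reach this function by recasting ADMM as Douglas–Rachford splitting on the Fenchel dual. They import firm nonexpansiveness of resolvents, bound each penalty change as a perturbation of the state, and then argue separately for residuals and objective values. Here the descent is one inner product, and a penalty change just rescales two of three nonnegative terms. The same three terms bound the errors of the iterates directly.

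**Limitations.** Theorem 1 concerns exact local solves and scalar relaxation, as does the original theorem. It does not cover the per-constraint relaxation of Lin et al. We also do not claim that Assumption 1 is the weakest possible condition on the penalties.

## 5 Conclusion and Future Work

The convergence of DistributedQP follows from one descent inequality, under a condition on the relaxation that is sharp. A natural next step is a similarly short analysis for bounded penalties whose changes vanish without being summable.

## Appendix A. Proof of Convergence

### A.1 Sketch of Proof and Notation

Lemma 1 restates the updates in stacked form, and Lemma 2 gives the descent inequality. Summing that inequality produces a cluster point satisfying the KKT conditions. Applying it again at that point gives convergence.

Write $\|u\|_B^2=u^\top Bu$ and set

$$
v=\begin{bmatrix}Gw\\ s\end{bmatrix},\qquad
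p=\begin{bmatrix}y\\ \lambda\end{bmatrix},\qquad
M=\begin{bmatrix}I\\ A\end{bmatrix},\qquad
r^k=Mx^{k+1}-v^k.
$$

Let $D_k$ be the diagonal matrix with $\mu_i^k$ in the positions of $y_i$ and $\rho_i^k$ in those of $\lambda_i$. Let $\mathcal C$ be the closed set of pairs $(v,p)$ of the above form that satisfy

$$
G^\top y=0,\qquad s\le b,\qquad \lambda\ge0,\qquad \lambda^\top(b-s)=0.
$$

For any two pairs in $\mathcal C$,

$$
(v-v')^\top(p-p')=\lambda^\top(b-s')+\lambda'^\top(b-s)\ge0. \tag{5}
$$

A *KKT point* is a triple $(x^*,v^*,p^*)$ with

$$
v^*=Mx^*,\qquad Qx^*+q+M^\top p^*=0,\qquad (v^*,p^*)\in\mathcal C. \tag{6}
$$

The KKT theorem for convex QPs states that $w^*$ solves (1) if and only if $x^*=Gw^*$ extends to such a triple. In particular, a KKT point exists.

### A.2 Necessary Lemmas

**Lemma 1.** *For every $k\ge0$,*

$$
Qx^{k+1}+q+M^\top(p^k+D_kr^k)=0, \tag{R1}
$$

$$
v^{k+1}+D_k^{-1}p^{k+1}=v^k+D_k^{-1}p^k+\alpha^kr^k, \tag{R2}
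$$

$$
(v^{k+1},p^{k+1})\in\mathcal C. \tag{R3}
$$

*Proof.* The second row of the system in (2) gives $\nu_i^{k+1}=\lambda_i^k+\rho_i^k(A_ix_i^{k+1}-s_i^k)$. Substituting this into the first row gives (R1).

It also gives $z^{k+1}=Ax^{k+1}$, so $[\hat x;\hat z]=v^k+\alpha^kr^k$, and (4) becomes (R2).

By (4), the average in (3) says exactly that $G^\top y^{k+1}=0$. With $t_i=\hat z_i+\lambda_i^k/\rho_i^k$, we have $s_i^{k+1}=\min\{t_i,b_i\}$ and $\lambda_i^{k+1}=\rho_i^k\max\{t_i-b_i,0\}$. This proves (R3). ∎

Given a KKT point, put $a^k=v^k-v^*$, $d^k=p^k-p^*$ and

$$
V^k=\|a^k+D_k^{-1}d^k\|_{D_k}^2
=\|a^k\|_{D_k}^2+2(a^k)^\top d^k+\|d^k\|_{D_k^{-1}}^2. \tag{7}
$$

By (R3) and (5), the middle term is nonnegative for $k\ge1$.

**Lemma 2.** *For every KKT point and every $k\ge1$,*

$$
V^{k+1}\le(1+\eta^k)(V^k-\Delta^k),\qquad
\Delta^k:=\alpha^k(2-\alpha^k)\|r^k\|_{D_k}^2+2\alpha^k\|x^{k+1}-x^*\|_Q^2.
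$$

*Proof.* Drop the index $k$. Put $e=a+D^{-1}d$ and $\xi=x^{k+1}-x^*$, so that $M\xi=a+r$. By (R1) and (6), $Q\xi+M^\top(d+Dr)=0$. Taking the inner product with $\xi$ and using $a^\top d\ge0$ gives

$$
0=\|\xi\|_Q^2+(a+r)^\top(d+Dr)\ \ge\ \|\xi\|_Q^2+e^\top Dr+\|r\|_D^2.
$$

Hence, by (R2),

$$
\|a^{k+1}+D^{-1}d^{k+1}\|_D^2=\|e+\alpha r\|_D^2
=V^k+2\alpha\,e^\top Dr+\alpha^2\|r\|_D^2\le V^k-\Delta^k.
$$

Expand the left side into three nonnegative terms as in (7). Replacing $D=D_k$ by $D_{k+1}$ turns their sum into $V^{k+1}$. This leaves the middle term unchanged and multiplies each of the others by at most $1+\eta^k$. ∎

### A.3 Proof of Theorem 1

Let $P_k=\prod_{j<k}(1+\eta^j)$. By Assumption 1, $P=\sup_kP_k$ is finite, and $D_0/P\preceq D_k\preceq PD_0$. By (7), there are therefore constants $c,C>0$ such that

$$
c\,\|(a^k,d^k)\|^2\le V^k\le C\,\|(a^k,d^k)\|^2\qquad(k\ge1). \tag{8}
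$$

Since $\Delta^k\ge0$, Lemma 2 gives $V^{k+1}/P_{k+1}\le V^k/P_k-\Delta^k/P$. Thus, for every KKT point,

$$
\sum_{k\ge1}\Delta^k\le PV^1,\qquad V^k\le PV^j\quad(k\ge j\ge1). \tag{9}
$$

In particular, $\|x^{k+1}-x^*\|_Q\to0$, which proves (b).

For (a), note that $(v^k,p^k)$ is bounded by (8) and (9), and that $\sum_k(2-\alpha^k)\|r^k\|^2<\infty$. Since $\sum_k(2-\alpha^k)=\infty$, there is a subsequence along which $r^k\to0$ and $(v^k,p^k)$ tends to some $(\bar v,\bar p)\in\mathcal C$.

Along this subsequence, $Mx^{k+1}=v^k+r^k\to\bar v$. The first block of $M$ is $I$, so $x^{k+1}\to\bar x$ with $M\bar x=\bar v$. Passing to the limit in (R1) shows that $(\bar x,\bar v,\bar p)$ is a KKT point.

Now define $V^k$ using this KKT point. By (8), $V^k\to0$ along the subsequence, and then by (9) along the whole sequence. Hence $(v^k,p^k)\to(\bar v,\bar p)$. In particular, $Gw^k\to\bar x=G\bar w$ for an optimal $\bar w$. Since $G$ has full column rank, $w^k\to\bar w$. ∎

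**Remark.** If $Q\succ0$ and $\sup_k\alpha^k<2$, the convergence of $w^k$ already follows from (9). Both $x^{k+1}-Gw^*$ and $x^{k+1}-Gw^k$, the first block of $r^k$, are then square summable. Hence $\sum_k\|w^k-w^*\|^2<\infty$.

## Appendix B. Proof of Proposition 1

Take $N=1$, $A=G=1$ and $y^0=0$. Then $y^k=0$ for all $k$, and

$$
x^{k+1}=z^{k+1}=\frac{-q+\mu^kw^k+\rho^ks^k-\lambda^k}{Q+\mu^k+\rho^k},\qquad
w^{k+1}=\alpha^kx^{k+1}+(1-\alpha^k)w^k.
$$

**(i) Relaxation approaching 2 too quickly.** Minimize $3w^2$ subject to $w\le8$, with $\rho^k=\mu^k=1$. Start from $(w,s,\lambda)=(-3,3,0)$. By induction,

$$
x^{k+1}=0,\qquad \lambda^k=0,\qquad s^k=-w^k,\qquad w^k=-3\prod_{j<k}(1-\alpha^j),
$$

because $|s^k|\le3$ keeps the projection inactive. If $\alpha^j\in(1,2)$ and $\sum_j(2-\alpha^j)<\infty$, then $\prod_j(\alpha^j-1)>0$. Thus $w^k$ alternates in sign and stays bounded away from zero.

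For the zero initialization, observe that two steps with $\alpha=1$ and then $\alpha=3/2$ map

$$
(48,48,0)\ \mapsto\ (12,8,4)\ \mapsto\ (-3,3,0).
$$

Continue from there as above. Translating $x,z,w,s$ by $-48$ gives a divergent run from zero for the problem of minimizing $3(w+48)^2$ subject to $w\le-40$.

**(ii) Penalty changes that only tend to zero.** Minimize $\tfrac12w^2-w$ subject to $w\le0$, so that $w^*=0$. Start from zero, with $\alpha^k=1$ and

$$
\rho^k=\mu^k=\frac1{(k+2)(k+3)}.
$$

Consecutive ratios tend to $1$, consecutive differences tend to $0$, and $\sum_k\rho^k=\tfrac12$.

We claim that $s^k=0$, $0\le w^k\le1$ and $0\le\lambda^k\le\sum_{j<k}\rho^j$ for all $k$. This holds at $k=0$. If it holds at $k$, then, since $\rho^k\le\tfrac16$,

$$
w^{k+1}=\frac{1+\rho^kw^k-\lambda^k}{1+2\rho^k}\in\left[\tfrac38,1\right],\qquad
s^{k+1}=0,\qquad \lambda^{k+1}=\lambda^k+\rho^kw^{k+1},
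$$

so it holds at $k+1$. Therefore $w^k\ge\tfrac38$ for all $k\ge1$, and $w^k\not\to w^*$. ∎
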